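# Saddle-Point Elicitation of Multi-Stage Estimators: The Exact Number of Dual Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Many estimators are computed in stages, each stage minimizing an expected loss while the outputs of earlier stages are held fixed. We determine how many adversarial (dual) variables are needed to replace such a procedure by one min-max problem whose objective is an average over single observations. Let $d$ be the total number of parameters. Let $\omega$ be the largest number of parameters in a set of stages none of which depends, directly or indirectly, on another. We construct a convex-concave loss with $d$ primal and $d-\omega$ dual variables that returns the estimator exactly for every distribution. We then prove that, when the stages interact nonlinearly in a precise sense, no smooth loss with a nondegenerate saddle point can use fewer dual variables, however many primal variables it has. Earlier lower bounds on elicitation complexity cover minimization only. The same method shows that nonlinear instrumental variable regression and nonlinear temporal difference learning need $d$ dual variables, and that their linear versions need $(d^2-b^2)/2+O(d)$ primal variables when $b\le d$ dual variables are available.

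## 1. Introduction

A long-standing question in learning theory is which statistics can be computed by optimizing an empirical loss, and how many parameters the loss must have (Lambert, Pennock, & Shoham, 2008; Frongillo, Kash, & Becker, 2016). The question arises naturally for estimators that are built in stages. A propensity model supplies the weights of a regression, a teacher supplies the labels of a student, or one module of a network is trained on the frozen output of another. Each stage has a loss, but the sum of these losses gives the wrong answer, because later stages then pull on the parameters of earlier ones. Two-stage statistics are called *conditionally elicitable*, and Frongillo and Kash (2021) list them among the open directions of the theory.

Adding parameters to the minimization is an expensive repair. Jia (2026) showed that the $n$-th central moment, which is computed by two scalar stages, needs $n$ of them. The usual alternative is to add variables that are *maximized*. One multiplier for each estimating equation is enough locally. To our knowledge, it has not been known how many are necessary. Three features of min-max losses defeat the existing lower-bound arguments: **1)** the optimal value is no longer concave in the distribution, and may be identically zero; **2)** the Hessian is indefinite, so it can vanish on large subspaces; and **3)** a bound on the dual variables must hold for every number of primal variables, so counting dimensions is not enough.

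The contributions of this paper are the following.

- We give a convex-concave loss with $d$ primal and $d-\omega$ dual variables for every multi-stage estimator with smooth, strongly convex stages. Here $\omega$ is the weighted width of the dependency graph (Theorem 1).
- We prove that $d-\omega$ dual variables are necessary under an explicit nonlinearity condition. The total number of variables is also optimal when every stage has dimension at least two (Theorem 2). In particular, one dependency rules out every finite-dimensional smooth loss with a nondegenerate minimum.
- We extend the exact count to stages with feedback and to nonlinear estimating equations. For linear equations we determine the trade-off between primal and dual variables up to an additive $b$ (Theorems 3–5).

## 2. Preliminaries

Observations $y$ lie in a compact metric space $\mathcal Y$. For a distribution $p$ and a function $f(u,y)$, we write $f(u,p)=\mathbb E_{y\sim p}f(u,y)$. Smooth means $C^\infty$.

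### 2.1 Multi-Stage Estimators

There are $m$ stages. Stage $j$ has a parameter $\theta_j\in\mathbb R^{d_j}$, and $d=\sum_jd_j$. It also has a set of parents $\mathrm{pa}(j)\subseteq\{1,\dots,j-1\}$, and we draw an edge $i\to j$ for each $i\in\mathrm{pa}(j)$. The estimator $\Gamma=(\Gamma_1,\dots,\Gamma_m)$ is defined recursively by

$$\Gamma_j(p)=\arg\min_{\theta_j}\ \ell_j\big(\Gamma_{\mathrm{pa}(j)}(p),\theta_j,p\big).$$

**Assumption 1 (Regular Stages).** Each $\ell_j$ is smooth in $\theta$. It and its derivatives are jointly continuous in $(\theta,y)$, and $\nabla^2_{\theta_j}\ell_j\succeq\kappa I$ for some $\kappa>0$.

Let $V_j=\nabla_{\theta_j}\ell_j$, and stack these blocks into $V(\theta,y)\in\mathbb R^d$, with scalar components $V^1,\dots,V^d$. Then $\Gamma(p)$ is the unique root of $V(\cdot,p)$. The Jacobian $J=\partial_\theta V(\Gamma(p),p)$ has symmetric diagonal blocks $J_{jj}\succeq\kappa I$. An off-diagonal block $J_{ji}$ vanishes unless $i\to j$. Hence $J$ is invertible.

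An *antichain* is a set of stages with no directed path between two of its members. The *width* is

$$\omega=\max\Big\{\sum_{j\in C}d_j:\ C\text{ is an antichain}\Big\}.$$

Our lower bounds apply to the following local notion, which does not require convexity.

**Definition 1.** Let $p_0$ be a finitely supported distribution. An *$(a,b)$-representation* of $\Gamma$ at $p_0$ consists of an open set $O\subseteq\mathbb R^{a+b}$, a loss $L:O\times\mathcal Y\to\mathbb R$ that is smooth in its first argument, and an arbitrary link $\psi:O\to\mathbb R^d$, such that:

1. $L(\cdot,p_0)$ has a stationary point whose Hessian has $a$ positive and $b$ negative eigenvalues.
2. For every finitely supported $p$ in some total-variation neighborhood of $p_0$, every stationary point $u\in O$ of $L(\cdot,p)$ satisfies $\psi(u)=\Gamma(p)$.

We call $a$ and $b$ the numbers of primal and dual variables. If a loss is minimized over $\mathbb R^a$ and maximized over $\mathbb R^b$, then a nonsingular Hessian at a saddle point has signature $(a,b)$. For a convex-concave loss, the second condition says that saddle points give the correct answer. Loss minimization is the case $b=0$.

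### 2.2 Related Work

Elicitation complexity was introduced by Lambert et al. (2008) and developed by Frongillo and Kash (2021), who obtained tight bounds for Bayes risks. Finocchiaro, Frongillo, and Waggoner (2021) treated convex losses, and Casalaina-Martin, Frongillo, Morgan, and Waggoner (2017) treated losses of several observations. Conditional elicitability is due to Emmer, Kratz, and Tasche (2015).

The closest lower bound is the central-moment theorem of Jia (2026). It concerns minimization with identifiable reports and, unlike ours, needs no smoothness. The relation between loss gradients and estimating equations used in Lemma 2 is a form of Osband's (1985) principle. Fissler and Ziegel (2016) and Dimitriadis, Fissler, and Ziegel (2020) combined that principle with the symmetry of the Hessian to restrict losses that have no auxiliary variables.

Min-max formulations with one multiplier per equation are common in moment estimation (Newey & Smith, 2004; Lewis & Syrgkanis, 2018). Liu et al. (2018) showed that gradient temporal difference (TD) methods solve a saddle-point problem with $d$ primal and $d$ dual variables, in which the dual variable vanishes at the solution. We use such vanishing multipliers in Theorems 3 and 5. Subtracting a second copy of a loss appears in the work of Antos, Szepesvári, and Munos (2008), and in the variational treatment of nonconservative mechanics by Galley (2013). Our upper bound combines that device with Lagrange multipliers.

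## 3. Saddle-Point Formulation of Multi-Stage Estimators

Let $C$ be an antichain of weight $\omega$. By maximality, every other stage is either an ancestor or a descendant of a member of $C$, and no stage is both. Let $T$ be the set of ancestors and $S$ the set of descendants. Every child of a stage in $C\cup S$ lies in $S$.

Each stage receives a primal variable $x_j\in\mathbb R^{d_j}$. Each stage outside $C$ also receives a dual variable $z_j\in\mathbb R^{d_j}$. For weights $K_j>0$, define $L=\sum_jL_j$, where

$$L_j(x,z,y)=K_j\,\ell_j(x_{\mathrm{pa}(j)},x_j,y)+\begin{cases}z_j^\top V_j(x,y), & j\in T,\\ 0, & j\in C,\\ -K_j\,\ell_j(x_{\mathrm{pa}(j)},z_j,y), & j\in S.\end{cases}\tag{1}$$

The multiplier of a stage in $T$ absorbs the pull of later stages. The second copy of a stage in $S$ cancels its pull on earlier stages.

**Theorem 1.** *Under Assumption 1, there are weights $K_j$, a constant $\mu>0$, and products of closed balls $X\subset\mathbb R^d$ and $\mathcal Z\subset\mathbb R^{d-\omega}$ with the following properties.*

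1. *For every $y$, the loss (1) is $\mu$-strongly convex in $x$ and concave in $z$ on $X\times\mathcal Z$.*
2. *For every $p$, the function $L(\cdot,\cdot,p)$ has an interior saddle point with nonsingular Hessian, and every saddle point has $x=\Gamma(p)$.*

*In particular, $\Gamma$ has a $(d,d-\omega)$-representation at every finitely supported $p_0$.*

*Proof.* Strong convexity gives

$$\|\Gamma_j(p)\|\le\kappa^{-1}\max_y\|\nabla_{\theta_j}\ell_j(\Gamma_{\mathrm{pa}(j)}(p),0,y)\|,$$

so $\Gamma$ is bounded by induction. Let $X_j$ be a closed ball whose interior contains the range of $\Gamma_j$. For $j\in S$, let $z_j$ range over $X_j$ as well.

We choose the remaining constants for $j=m,\dots,1$. Write $L_{>j}=\sum_{i>j}L_i$. Suppose that its constants and domains have been fixed, and that its Hessian in $(x_{j+1},\dots,x_m)$ is everywhere at least $\mu_{j+1}I$. We start with $\mu_{m+1}=1$. If $j\in T$, let $z_j$ range over the ball about the origin of radius $1+\kappa^{-1}\sup\|\nabla_{x_j}L_{>j}\|$.

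Consider the Hessian of $L_j+L_{>j}$ in the two blocks $x_j$ and $(x_{j+1},\dots,x_m)$. The term $L_j$ does not involve the second block. By compactness, there is a constant $\beta$, independent of $K_j$, such that the off-diagonal block has norm at most $\beta$ and the first diagonal block is at least $(\kappa K_j-\beta)I$. Choose

$$\kappa K_j\ge\beta+2\beta^2/\mu_{j+1}+\mu_{j+1}/2.$$

This Hessian is then at least $\mu_jI$, with $\mu_j=\mu_{j+1}/2$. At $j=1$ we obtain strong convexity in $x$. Concavity in $z$ is immediate from (1).

Now fix $p$. Set $x^*=\Gamma(p)$, and set $z_j^*=\Gamma_j(p)$ for $j\in S$. For $j\in T$, in decreasing order, set

$$z_j^*=-J_{jj}^{-1}\nabla_{x_j}L_{>j}(x^*,z^*,p).$$

The right-hand side involves only dual variables of larger index. The resulting point is interior.

The gradient in $z$ vanishes at this point because $V(x^*,p)=0$. The gradient in $x_j$ vanishes for $j\in T$ by the choice of $z_j^*$. For $j\in C\cup S$, every child $i$ of $j$ lies in $S$, and the two terms of $L_i$ have opposite gradients in $x_j$ because $x_i^*=z_i^*$. Thus $(x^*,z^*)$ is stationary, and so it is a saddle point. If $(x,z)$ is another saddle point, then so is $(x,z^*)$, and strong convexity gives $x=x^*$.

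Finally, write the Hessian at $(x^*,z^*)$ as $\begin{pmatrix}P&B^\top\\ B&-Q\end{pmatrix}$, with $P\succ0$ and $Q\succeq0$. The kernel of $Q$ consists of the vectors $z$ supported on $T$. For such a vector, padded with zeros, we have $B^\top z=J^\top z$. Since $J$ is invertible, $Q+BP^{-1}B^\top\succ0$. The signature is therefore $(d,d-\omega)$. ∎

Since (1) uses one observation at a time, the standard analysis of stochastic saddle-point methods applies (Nemirovski, Juditsky, Lan, & Shapiro, 2009).

**Proposition 1.** *Let $R$ be the diameter of $X\times\mathcal Z$, and let $G$ bound $\|\nabla L\|$ there. Run projected stochastic gradient descent-ascent on $n$ independent samples from $p$, with step size $R/(G\sqrt n)$. The averaged primal iterate satisfies $\mathbb E\|\bar x_n-\Gamma(p)\|^2\le 2RG/(\mu\sqrt n)$.*

*Proof.* See Appendix A. ∎

## 4. Lower-Bound Analysis

In this section, we show that the loss (1) has as few dual variables as possible. We first state the nonlinearity condition, then extract a $d$-dimensional vector space from an arbitrary representation, and finally relate that space to the dependency graph.

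### 4.1 Assumptions

Some condition is necessary. The mean followed by the variance is a two-stage estimator, yet it can be recovered from two moments with no dual variable. The reason is that differentiating the second stage with respect to the first soon stops producing new functions of $y$. We assume that it never stops.

**Definition 2.** Let $I,I'\subseteq\{1,\dots,d\}$. The pair $(I,I')$ is *free* at $\theta$ if every finite linear relation

$$\sum_{\alpha,l}c_{\alpha,l}\,\partial_\theta^\alpha V^l(\theta,y)=0\qquad\text{for all }y\in\mathcal Y\tag{2}$$

has $c_{\alpha,l}=0$ whenever $l\in I'$ and $\alpha$ is a nonzero multi-index supported on $I$. An edge $i\to j$ is free if the coordinates of stage $i$ and those of stage $j$ form a free pair.

**Assumption 2 (Free Dependence).** The $d$ functions $V^l(\Gamma(p_0),\cdot)$ are linearly independent. For a dense set of $\theta$, every edge is free at $\theta$.

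Section 5.1 verifies this assumption for a family of regressions on every graph, and for inverse propensity weighting.

### 4.2 The Geometry of a Representation

The three lemmas of this subsection do not use the stage structure. They need only that $V$ is smooth, that $\Gamma(p)$ is a locally unique root of $V(\cdot,p)$ with invertible Jacobian $J$, and that the functions $V^l(\Gamma(p_0),\cdot)$ are linearly independent.

Fix an $(a,b)$-representation, and let $k=a+b$. For a finite set $F\subset\mathcal Y$, we identify functions on $F$ with vectors in $\mathbb R^F$. We allow unnormalized weights $p\in\mathbb R^F_{>0}$, since scaling changes neither roots nor stationary points. Let $D(u)$ be the $|F|\times k$ matrix with rows $\nabla L(u,y)^\top$. Let $\mathbf V(\theta)$ be the $|F|\times d$ matrix with rows $V(\theta,y)^\top$.

**Lemma 1.** *There are a finite set $F$, a nonempty open set $U\subset\mathbb R^F_{>0}$ on which condition 2 of Definition 1 holds, and a smooth map $u:U\to O$, with the following properties.*

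1. *The point $u(p)$ is stationary for $L(\cdot,p)$, and its Hessian $H$ has signature $(a,b)$.*
2. *The set $\Gamma(U)$ is open, and $\mathbf V$ has rank $d$ on it. At each $\theta\in\Gamma(U)$, a relation (2) of order at most $k+1$ that holds on $F$ also holds on $\mathcal Y$.*
3. *The set $M=u(U)$ is a submanifold, $u:U\to M$ is a submersion, and $\psi$ is smooth on $M$.*
4. *The spaces $\mathcal D_u=\{Z\in T_uM:\ D(u)Z\in\operatorname{range}\mathbf V(\psi(u))\}$ form a smooth subbundle of $TM$.*

*Proof.* See Appendix B. ∎

Fix $p\in U$, and write $u=u(p)$. For $Z\in\mathcal D_u$, define $e(Z),\delta(Z)\in\mathbb R^d$ by

$$DZ=\mathbf V e(Z),\qquad \delta(Z)=\mathrm d\psi(Z).$$

Thus a move in direction $Z$ changes the loss by the combination $e$ of the estimating functions, and changes the estimate by $\delta$. Define

$$\Lambda=\{(e(Z),\delta(Z)):Z\in\mathcal D_u\},\qquad h\big((e,\delta),(e',\delta')\big)=e^\top J\delta'.$$

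**Lemma 2.** *The space $\Lambda$ has dimension $d$, and $h$ is symmetric on it. Every subspace of $\Lambda$ on which $h$ vanishes has dimension at most $\min(a,b)$. Moreover, $a+b\ge2d-\operatorname{rank}(h|_\Lambda)$.*

*Proof.* If $q\in U$ and $D^\top q=0$, then $u$ is stationary for $q$. Hence $\Gamma(q)=\psi(u)=\Gamma(p)$, and so $\mathbf V^\top q=0$. These vectors $q$ form a neighborhood of $p$ in $\ker D^\top$. It follows that $\ker D^\top\subseteq\ker\mathbf V^\top$, that is,

$$\operatorname{range}\mathbf V\subseteq\operatorname{range}D.\tag{3}$$

Differentiating the equations that define $u(p)$ and $\Gamma(p)$ in a direction $v\in\mathbb R^F$ gives

$$H\,\mathrm du(v)=-D^\top v,\qquad J\,\mathrm d\Gamma(v)=-\mathbf V^\top v.\tag{4}$$

Let $\perp$ denote orthogonality with respect to the nondegenerate form $H$. Put $N=\ker D$ and $E=D^{-1}(\operatorname{range}\mathbf V)$. By (3), $\dim E=\dim N+d$. By (4), $T_uM=H^{-1}\operatorname{range}D^\top=N^\perp$. Therefore $\mathcal D_u=E\cap N^\perp$, and

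$$\dim\mathcal D_u=k-\dim(E^\perp+N)=d+\dim(N\cap E^\perp).\tag{5}$$

If $D\xi=\mathbf Ve$ and $Z'=\mathrm du(v)$, then (4) gives

$$\xi^\top HZ'=-\xi^\top D^\top v=-e^\top\mathbf V^\top v=e^\top J\,\mathrm d\psi(Z').\tag{6}$$

By (3), every $e\in\mathbb R^d$ arises from some $\xi\in E$. So for $Z\in\mathcal D_u$, we have $\delta(Z)=0$ exactly when $Z\in E^\perp$. Also, $e(Z)=0$ exactly when $Z\in N$. The kernel of the map $\mathcal D_u\to\Lambda$ is thus $N\cap E^\perp$, and (5) gives $\dim\Lambda=d$.

By (6), the pullback of $h$ to $\mathcal D_u$ is $H$, so $h$ is symmetric. A subspace on which $h$ vanishes lifts to a subspace of the same dimension on which $H$ vanishes. That dimension is at most $\min(a,b)$.

Finally, the radical of $H$ on $\mathcal D_u$ lies in $\mathcal D_u^\perp$. Hence $\dim\mathcal D_u-\operatorname{rank}(h|_\Lambda)\le k-\dim\mathcal D_u$, and the last claim follows from $\dim\mathcal D_u\ge d$. ∎

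The next lemma uses the fact that $k$ is finite. A subscript $I$ selects the coordinates in $I$.

**Lemma 3.** *If $(I,I')$ is free at $\Gamma(p)$, then all $(e,\delta),(e',\delta')\in\Lambda$ satisfy*

$$\delta_I\,(e'_{I'})^\top=\delta'_I\,(e_{I'})^\top.\tag{7}$$

*Proof.* Choose smooth local sections $Z,Z'$ of $\mathcal D$ that give the two pairs at $u$. Then $e,e',\delta,\delta'$ become smooth functions near $u$. We regard $L$ as a map from $M$ to $\mathbb R^F$, and let vector fields act on it by differentiation. Thus $ZL=\mathbf Ve$ and $Z'L=\mathbf Ve'$.

Let $\mathcal S_n$ be the set of combinations, with smooth scalar coefficients, of the maps $(\partial^\alpha V^l)\circ\psi$ with $|\alpha|\le n$. Every smooth vector field on $M$ sends $\mathcal S_n$ into $\mathcal S_{n+1}$. Define the Lie brackets $Z_1=[Z,Z']$ and $Z_{n+1}=[Z,Z_n]$. We claim that

$$Z_nL\equiv(\partial_\delta^{\,n}\mathbf V)\,e'-(\partial_\delta^{\,n-1}\partial_{\delta'}\mathbf V)\,e\pmod{\mathcal S_{n-1}}.\tag{8}$$

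Here the directional derivatives act on the argument of $\mathbf V$, with the directions held fixed.

For $n=1$, the claim follows from $Z_1L=Z(\mathbf Ve')-Z'(\mathbf Ve)$. For the inductive step, write $Z_{n+1}L=Z(Z_nL)-Z_n(ZL)$. The second term lies in $\mathcal S_1\subseteq\mathcal S_n$. In the first term, differentiating a coefficient or the remainder also gives an element of $\mathcal S_n$. What is left is (8) for $n+1$.

We now evaluate at $u$. By freeness and property 2 of Lemma 1, an element of $\mathcal S_{k+1}$ evaluated at $u$ has a well-defined coefficient on $\partial^\alpha V^l$, for each $l\in I'$ and each nonzero $\alpha$ supported on $I$ with $|\alpha|\le k+1$. Collect the coefficients of order $n$ into a vector of homogeneous polynomials in a variable $\tau\in\mathbb R^I$, by replacing $\partial^\alpha$ with $\tau^\alpha$. By (8), this vector is zero for $Z_{n'}L$ when $n'<n$. For $Z_nL$, it equals

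$$(\tau^\top\delta_I)^{n-1}\big[(\tau^\top\delta_I)\,e'_{I'}-(\tau^\top\delta'_I)\,e_{I'}\big].$$

Suppose that (7) fails. Then the expression in brackets is nonzero. After exchanging $Z$ and $Z'$ if necessary, we also have $\delta_I\ne0$. The displayed vector is then nonzero for every $n$, so $Z_1L,\dots,Z_{k+1}L$ are linearly independent at $u$. But they all lie in $\operatorname{range}D(u)$, which has dimension at most $k$. This is a contradiction. ∎

### 4.3 The Number of Dual Variables

**Theorem 2.** *Under Assumptions 1 and 2, every $(a,b)$-representation of $\Gamma$ at $p_0$ satisfies*

$$\min(a,b)\ge d-\omega.$$

*If every $d_j\ge2$, it also satisfies $a+b\ge2d-\omega$. Theorem 1 attains both bounds.*

*Proof.* Since $\Gamma(U)$ is open, we can choose $p\in U$ such that every edge is free at $\Gamma(p)$. We regard the blocks $e_j$ and $\delta_j$ as linear maps on $\Lambda$. By Lemma 3, every edge $i\to j$ satisfies

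$$\delta_i(\lambda)\,e_j(\lambda')^\top=\delta_i(\lambda')\,e_j(\lambda)^\top\qquad\text{for all }\lambda,\lambda'\in\Lambda.\tag{9}$$

*Step 1: $\Lambda$ is its own orthogonal complement.* By (9), each edge term $e_j(\lambda)^\top J_{ji}\delta_i(\lambda')$ of $h$ is symmetric in $\lambda$ and $\lambda'$. Since $h$ is symmetric, the form

$$\Omega\big((e,\delta),(e',\delta')\big)=\sum_j\big(e_j^\top J_{jj}\delta_j'-e_j'^\top J_{jj}\delta_j\big)$$

vanishes on $\Lambda$. This form is nondegenerate on $\mathbb R^{2d}$, and $\dim\Lambda=d$. Hence every vector that is $\Omega$-orthogonal to $\Lambda$ belongs to $\Lambda$.

*Step 2: propagation along edges.* Let $W$ be the set of stages $i$ for which $\delta_i$ is not identically zero on $\Lambda$. We claim that if $i\in W$ and $i\to j$, then:

- **(i)** $e_j$ is a linear function of $\delta_i$;
- **(ii)** $j\in W$;
- **(iii)** $e_{j'}\equiv0$ for every child $j'$ of $j$.

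Choose $\lambda_0\in\Lambda$ and a vector $v$ with $v^\top\delta_i(\lambda_0)=1$. Then (9) gives $e_j=e_j(\lambda_0)\,v^\top\delta_i$, which proves (i).

Write this relation as $J_{jj}e_j=Q\delta_i$, where $Q$ has rank at most one. For a nonzero $c\in\mathbb R^{d_j}$, let $\lambda^*\in\mathbb R^{2d}$ have the blocks $e_i=J_{ii}^{-1}Q^\top c$ and $\delta_j=c$, with all other blocks zero. For every $\lambda\in\Lambda$,

$$\Omega(\lambda^*,\lambda)=c^\top Q\delta_i(\lambda)-e_j(\lambda)^\top J_{jj}c=0.$$

By Step 1, $\lambda^*\in\Lambda$, which proves (ii).

A child $j'$ of $j$ differs from $i$, so $e_{j'}(\lambda^*)=0$. Applying (9) to the edge $j\to j'$ gives $c\,e_{j'}(\lambda')^\top=0$ for all $\lambda'$. This proves (iii).

*Step 3: an antichain.* Let $C$ now be the set of stages in $W$ that have no parent in $W$. By (ii), $W$ contains all descendants of its members. A path between two members of $C$ would therefore give its endpoint a parent in $W$. So $C$ is an antichain.

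A stage outside $W$ has no parent in $W$, so the corresponding block of $J\delta$ vanishes on $\Lambda$. Consequently,

$$h(\lambda,\lambda')=\sum_{i\in C}e_i(\lambda)^\top J_{ii}\,\delta_i(\lambda')+\sum_{j\in W\setminus C}e_j(\lambda)^\top\big(J\delta(\lambda')\big)_j.\tag{10}$$

Each $j\in W\setminus C$ has a parent $i\in W$. If $i\notin C$, then $i$ itself has a parent in $W$, and $e_j\equiv0$ by (iii). If $i\in C$, then $e_j$ is a linear function of $\delta_i$ by (i). Both sums in (10) thus vanish on the subspace

$$\{\lambda\in\Lambda:\ \delta_i(\lambda)=0\text{ for all }i\in C\}.$$

Its dimension is at least $d-\sum_{i\in C}d_i\ge d-\omega$. Lemma 2 gives the first bound.

*Step 4: the total count.* Assign each $j\in W\setminus C$ with $e_j\not\equiv0$ to one of its parents in $C$. If nothing is assigned to $i\in C$, then the term of $i$ in (10) has rank at most $d_i$.

If some $j$ is assigned to $i$, then (9) forces $\delta_i$ to have rank one. The term of $i$ then has rank at most one. The terms assigned to $i$ depend on $\lambda$ only through $\delta_i(\lambda)$, so their sum also has rank at most one. Together these terms have rank at most $2\le d_i$.

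Hence $\operatorname{rank}(h|_\Lambda)\le\omega$, and Lemma 2 gives the second bound. ∎

**Remark:** A two-stage estimator needs exactly $\min(d_1,d_2)$ dual variables. A narrow interface does not reduce the cost: a chain of dimensions $n,1,n$ needs $n+1$ dual variables, although only one number passes from its first stage to its last.

## 5. Further Analysis

We now verify Assumption 2 in examples, and then turn to estimators that cannot be computed in stages. In Sections 5.2–5.4, $V$ is smooth in $\theta$, and it and its derivatives are jointly continuous. We assume that $V(\cdot,p_0)$ has a root $\theta_0$ with invertible Jacobian. For $p$ near $p_0$, we let $\Gamma(p)$ be the root near $\theta_0$.

### 5.1 Examples of Free Dependence

Let $\sigma:\mathbb R\to\mathbb R$ be real-analytic and not a polynomial, such as the logistic function.

**Lemma 4.** *Let $\theta\neq0$, and let $P_i$ be a homogeneous polynomial of degree $i$ for $0\le i\le n$. If $\sum_iP_i(\chi)\,\sigma^{(i)}(\theta^\top\chi)$ is constant for $\chi$ near zero, then every $P_i$ is zero.*

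*Proof.* See Appendix C. ∎

**Regression on generated labels.** Take any acyclic graph and any dimensions. Let $y=(\phi_j,\chi_j,r_j)_{j\le m}$ range over a cube centered at the origin, and set

$$\ell_j=\tfrac12\big(\theta_j^\top\phi_j-r_j-\sigma(\theta_{\mathrm{pa}(j)}^\top\chi_j)\big)^2+\tfrac\kappa2\|\theta_j\|^2.$$

The term $\sigma$ is omitted for stages without parents.

Differentiating a relation (2) in $r_j$ shows that its coefficients with $\alpha=0$ vanish. In particular, the $V^l$ are independent. Next, differentiate the relation in one coordinate of $\phi_j$, at $\phi_j=0$. Only the derivatives with respect to the parents of $j$ survive, and they give an identity of the form in Lemma 4. So every edge into $j$ is free whenever $\theta_{\mathrm{pa}(j)}\ne0$, and Assumption 2 holds at every $p_0$.

**Inverse propensity weighting.** Let $y=(t,\chi,\phi,r)$, where $t\in\{0,1\}$ and the other entries range over a cube centered at the origin. The first stage is ridge-regularized logistic regression of $t$ on $\chi$. The second has the loss

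$$\ell_2=\tfrac t2\big(1+\exp(-\theta_1^\top\chi)\big)(\theta_2^\top\phi-r)^2+\tfrac\kappa2\|\theta_2\|^2.$$

Differentiate (2) in $r$ at $t=1$. For each coordinate $l$ of the second stage, this gives

$$c_{0,l}\big(1+\exp(-\theta_1^\top\chi)\big)+\exp(-\theta_1^\top\chi)\sum_{\alpha\neq0}c_{\alpha,l}(-\chi)^\alpha=0,$$

where $\alpha$ is supported on the first stage. Setting $\chi=0$ gives $c_{0,l}=0$, and then all the other coefficients vanish. So the edge is free. Varying $r$ and then $t$ shows that the $V^l$ are independent. This estimator therefore needs exactly $\min(d_1,d_2)$ dual variables.

### 5.2 Stages with Feedback

Suppose that the graph may have directed cycles, but no self-loops, so that $\Gamma(p)$ is an equilibrium between the stages. An antichain now means a set with no directed path from a member to another member or to itself. It may be empty.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and that every stage on a cycle of length two has dimension at least two. Then the least number of dual variables in a representation at $p_0$ is $d-\omega$.*

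*Proof.* The proof of Theorem 2 used acyclicity only to obtain $e_{j'}(\lambda^*)=0$ from $j'\ne i$. If $j'=i$, then $d_j\ge2$. Since $Q$ has rank at most one, we can choose $c\ne0$ with $Q^\top c=0$, and the same conclusion holds. This proves the lower bound.

For the upper bound, let $C$ be an antichain of weight $\omega$, let $S$ be its set of descendants, and let $T$ contain the other stages. Then $J$ is block triangular in the order $T,C,S$, so $J_{TT}$ and $J_{SS}$ are invertible. Consider

$$L=\sum_{j\in C}\ell_j(x_{\mathrm{pa}(j)},x_j,y)+z_T^\top V_T(x,y)+z_S^\top V_S(x,y).$$

Stationarity in $z$ gives $V_T(x,p)=0$ and $V_S(x,p)=0$. Near $\theta_0$, stationarity in $x_S$ gives $z_S=0$. Stationarity in $x_C$ then gives $V_C(x,p)=0$, and stationarity in $x_T$ determines $z_T$. Thus the stationary point exists and has $x=\Gamma(p)$.

The Hessian is bordered by the $d-\omega$ independent rows of $J$ indexed by $T\cup S$. On the kernel of these rows, the $T$ block of a vector is zero and its $C$ block determines its $S$ block. There, the Hessian in $x$ reduces to $J_{CC}\succ0$. The signature is therefore $(d,d-\omega)$. ∎

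### 5.3 Nonlinear Estimating Equations

**Theorem 4.** *Let $d\ge2$ and $I=\{1,\dots,d\}$. Suppose that the functions $V^l(\theta_0,\cdot)$ are linearly independent, and that $(I,I)$ is free for a dense set of $\theta$. Then an $(a,b)$-representation at $p_0$ exists if and only if $a\ge d$ and $b\ge d$.*

*Proof.* By Lemma 3, $\delta(\lambda)e(\lambda')^\top=\delta(\lambda')e(\lambda)^\top$ on $\Lambda$. If neither $e$ nor $\delta$ is identically zero, then $\delta$ has rank one and $e$ is a linear function of $\delta$. This gives $\dim\Lambda=1<d$, contradicting Lemma 2. So $h$ vanishes on $\Lambda$, and $\min(a,b)\ge d$.

Conversely, $L=z^\top V(x,y)$ is a $(d,d)$-representation near $(\theta_0,0)$. Larger $a$ and $b$ are obtained by adding or subtracting squares of unused variables. ∎

The theorem applies to the following estimators when $\theta_0\ne0$ and the observations range over a cube centered at the origin.

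- **Nonlinear instrumental variables**, with $V=\phi\,(r-\sigma(\theta^\top\chi))$. Freeness follows from Lemma 4, as in Section 5.1.
- **Nonlinear TD learning**, with $V=(r+\gamma\sigma(\theta^\top\phi')-\sigma(\theta^\top\phi))\,\sigma'(\theta^\top\phi)\,\phi$ and $\gamma>0$. Take a relation (2) of highest order $n$, and view it as a function of $\phi'$. It has the form in Lemma 4, with
$$P_n(\phi')=\gamma\,\sigma'(\theta^\top\phi)\sum_{|\alpha|=n,\;l}c_{\alpha,l}\,\phi_l\,(\phi')^\alpha.$$
So its coefficients of order $n$ vanish, and there is no nontrivial relation.

### 5.4 Linear Estimating Equations

Let $V(\theta,y)=A(y)\theta-c(y)$, where the $d(d+1)$ entries of $A$ and $c$ are linearly independent functions. This covers linear instrumental variables, with $A=\phi\chi^\top$ and $c=r\phi$. It also covers linear TD learning, with $A=\phi(\phi-\gamma\phi')^\top$ and $c=r\phi$. Freeness fails here, and dual variables can be exchanged for primal ones.

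**Theorem 5.** *For $0\le b\le d$, let $n_b=\binom{d+1}2-\binom b2$. There is an $(n_b,b)$-representation at $p_0$, and every $(a,b)$-representation at $p_0$ has $a\ge n_b-b$.*

*Proof.* See Appendix D. ∎

At $b=d$, the construction has the $2d$ variables of gradient TD (Liu et al., 2018). The theorem shows that $O(d)$ variables in total are possible only if $b\ge d-O(1)$.

## 6. Summary

We determined the number of dual variables needed to express a multi-stage estimator through one loss on single observations. Under free dependence, it is the number of parameters minus the width of the dependency graph. For acyclic graphs, a convex-concave loss attains it for all distributions at once.

The lower bounds require a smooth loss with a nonsingular Hessian at one finitely supported distribution. We have not proved them for nonsmooth or everywhere degenerate losses. The constructions in Theorems 3–5 are local, and Theorem 5 leaves an additive gap of $b$. All results concern exact recovery. The weights in Theorem 1 can grow quickly with the number of stages, and it remains open how the number of dual variables trades off against conditioning when a small bias is allowed.

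## Appendix A. Proof of Proposition 1

Let $u_t=(x_t,z_t)$, let $u^*=(x^*,z^*)$ be the saddle point, and let $\eta$ be the step size. Let $g_t=(\nabla_xL,-\nabla_zL)$, evaluated at $u_t$ and the $t$-th sample. Projection is nonexpansive, so

$$\|u_{t+1}-u^*\|^2\le\|u_t-u^*\|^2-2\eta\langle g_t,u_t-u^*\rangle+\eta^2G^2.$$

By convexity and concavity, the conditional expectation of $\langle g_t,u_t-u^*\rangle$ is at least $L(x_t,z^*,p)-L(x^*,z_t,p)$. Summing over $t$ and applying Jensen's inequality gives

$$\mathbb E\big[L(\bar x_n,z^*,p)-L(x^*,\bar z_n,p)\big]\le\frac{R^2}{2\eta n}+\frac{\eta G^2}{2}=\frac{RG}{\sqrt n}.$$

The quantity in brackets is at least $L(\bar x_n,z^*,p)-L(x^*,z^*,p)\ge\frac\mu2\|\bar x_n-x^*\|^2$. ∎

## Appendix B. Proof of Lemma 1

Choose a finite set $F_1\supseteq\operatorname{supp}p_0$ on which the functions $V^l(\Gamma(p_0),\cdot)$ are independent. By the implicit function theorem, the stationary point and the root extend smoothly to weights near $p_0$, and the signature is preserved. Let $U_1\subset\mathbb R^{F_1}_{>0}$ be a small open set of such weights. On $U_1$, the differential $\mathrm d\Gamma=-J^{-1}\mathbf V^\top$ is surjective, so $\Gamma(U_1)$ is open.

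Let $\varrho(\theta)$ be the dimension of the span of the functions $\partial^\alpha V^l(\theta,\cdot)$ on $\mathcal Y$, for $|\alpha|\le k+1$. Choose $p_1\in U_1$ to maximize the bounded integer $\varrho(\Gamma(p_1))$. Choose a finite set $F\supseteq F_1$ such that restriction to $F$ preserves this dimension at $\Gamma(p_1)$.

For nearby $\theta$, the rank on $F$ cannot decrease, by continuity. The rank on $\mathcal Y$ cannot increase, by maximality. Restriction to $F$ is therefore injective on the span for all such $\theta$. Apply the implicit function theorem again, at $p_1\in\mathbb R^F$, and let $U$ be a small open set of positive weights near $p_1$. Properties 1 and 2 hold on $U$. Since $\Gamma$ is a submersion there, they also hold on every nonempty open subset of $U$.

Next, shrink $U$ around a point where $\mathrm du$ has maximal rank. By the constant rank theorem, $M=u(U)$ is a submanifold and $u$ is a submersion onto it. A submersion has smooth local sections, so $\psi\circ u=\Gamma$ implies that $\psi$ is smooth on $M$.

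Finally, $\mathcal D_u$ is the kernel of a smooth bundle map on $TM$, namely $D(u)$ followed by the orthogonal projection away from $\operatorname{range}\mathbf V(\psi(u))$. Restrict $M$ to the open set where this map has maximal rank, and restrict $U$ to its preimage. The kernels then form a smooth subbundle. ∎

## Appendix C. Proof of Lemma 4

Write $\sigma(s)=\sum_N\sigma_Ns^N$ near zero. Infinitely many $\sigma_N$ are nonzero. Fix $\chi$ with $s=\theta^\top\chi\ne0$, and evaluate the identity at $t\chi$. For $N\ge1$, the coefficient of $t^N$ is

$$\sigma_Ns^N\sum_{i=0}^nP_i(\chi)\,s^{-i}\,N(N-1)\cdots(N-i+1)=0.$$

The sum is a polynomial in $N$ with infinitely many roots, so it is the zero polynomial. Falling factorials are linearly independent, and hence $P_i(\chi)=0$ for all $i$. This holds for a dense set of $\chi$. ∎

## Appendix D. Proof of Theorem 5

*Lower bound.* By (3), and by (8) with $n=1$, the range of $D$ contains the $d$ functions $V^l$ and all functions

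$$y\mapsto e'^\top A(y)\,\delta-e^\top A(y)\,\delta',\qquad (e,\delta),(e',\delta')\in\Lambda.$$

The $V^l$ and the entries of $A$ are linearly independent on $F$, by Lemma 1. Hence

$$a+b\ge d+\dim\operatorname{span}\{e'\delta^\top-e\,\delta'^\top\}.$$

Let $s$ and $t$ be the dimensions of $\ker e$ and $\ker\delta$ in $\Lambda$. These kernels intersect trivially. Both lie in the radical of the symmetric form $h$, so $s+t\le b$ by Lemma 2.

Extend bases of the two kernels to a basis $\lambda_1,\dots,\lambda_d$ of $\Lambda$. The nonzero vectors $e(\lambda_i)$ are linearly independent, and so are the nonzero vectors $\delta(\lambda_i)$. For $i<j$, consider

$$e(\lambda_j)\delta(\lambda_i)^\top-e(\lambda_i)\delta(\lambda_j)^\top.$$

This matrix is nonzero unless $\lambda_i$ and $\lambda_j$ lie in the same kernel. Different pairs involve disjoint sets of linearly independent tensors. The span therefore has dimension

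$$\binom d2-\binom s2-\binom t2\ge\binom d2-\binom b2,$$

which gives $a+b\ge n_b$.

*Upper bound.* Let $\rho=d-b$. Split the $d\times(d+1)$ matrix $[A,-c]$ into its first $\rho$ rows $B_1$ and its last $b$ rows $B_2$. Permute the coordinates of $\theta$ so that the leading $\rho\times\rho$ block of $A(p_0)$ is invertible.

Let $Q$ range over the $\rho\times(d+1)$ matrices with $QQ^\top=I$. They form a manifold of dimension $\binom{d+1}2-\binom{b+1}2=n_b-b$. Write the polar decomposition $B_1(p)=P_pQ_p$, with $P_p\succ0$, and work in a chart around $Q_{p_0}$.

For $\eta\in\mathbb R^b$, let $\psi(Q,\eta)$ be the unique $\theta$ that has last $b$ coordinates $\eta$ and satisfies $Q\binom\theta1=0$. With $z\in\mathbb R^b$, define

$$L(Q,\eta,z,y)=-\langle Q,B_1(y)\rangle+z^\top B_2(y)\binom{\psi(Q,\eta)}1.$$

The expectation of the first term is

$$-\operatorname{tr}P_p+\tfrac12\operatorname{tr}\big((Q-Q_p)^\top P_p(Q-Q_p)\big),$$

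which has a nondegenerate minimum at $Q_p$. Let $\eta_p$ consist of the last $b$ coordinates of $\Gamma(p)$. Since $Q_p$ and $B_1(p)$ have the same kernel, $\psi(Q_p,\eta_p)=\Gamma(p)$. Hence $(Q_p,\eta_p,0)$ is stationary.

At this point, the quadratic part of the loss is a positive definite form in $\mathrm dQ$, plus $\mathrm dz^\top(\Sigma\,\mathrm d\eta+\Xi\,\mathrm dQ)$. Here $\Xi$ is a linear map, and $\Sigma$ is the Schur complement of the leading block of $A(p)$, which is invertible. Using $\Sigma\,\mathrm d\eta+\Xi\,\mathrm dQ$ as a coordinate shows that the signature is $(n_b,b)$.

The expected loss depends on $p$ only through $A(p)$ and $c(p)$. By the implicit function theorem, this stationary point is locally unique for all $p$ near $p_0$. We have thus obtained an $(n_b,b)$-representation. ∎
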